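\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{THEOREM}
\newtheorem{lemma}{LEMMA}
\newtheorem{proposition}{PROPOSITION}
\newtheorem{remark}{REMARK}
\numberwithin{equation}{section}
\newcommand{\eps}{\varepsilon}
\newcommand{\RSS}{\mathrm{RSS}}
\newcommand{\tRSS}{\widetilde{\mathrm{RSS}}}
\newcommand{\tW}{\widetilde W}
\newcommand{\mm}{\mathbf m}

\begin{document}

\title{\Large\bf Null distributions of model-adaptive generalized likelihood
ratio tests: A short proof and the exact bias condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\small
\noindent{\bf Abstract:} Niu, Guo and Zhu proposed a generalized likelihood
ratio test that smooths along an estimated index, together with a
bias-corrected version, and stated that both have normal null limits with
one-dimensional rates. We derive both limits from one entrywise estimate of the
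smoother matrix. Given a root-$n$ estimate of the index, the proof needs only
two classical inequalities and Lyapunov's theorem. The original bandwidth
condition has to be corrected, because the statements are false as printed.
For the main theorem we give the condition on the smoothing bias that is
necessary and sufficient for its conclusion.
}

\section{Introduction}

Inference from a parametric regression is reliable only when the assumed form
of the mean is right. A standard check compares the parametric fit with a
kernel fit. We study this comparison for the parametric single-index model
\begin{equation}\label{model}
Y=g(\beta^\top X,\theta)+\eps,\qquad E(\eps|X)=0,
\end{equation}
where $g$ is known, $X\in\mathbb R^p$, and $\alpha=(\beta,\theta)$ is a
finite-dimensional parameter with $\beta\ne0$.

Some checks of (\ref{model}) rest on smoothing, as in H\"ardle and Mammen
(1993) and Zheng (1996), and others on cumulative sums of residuals, as in
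Stute (1997). The nonparametric generalized likelihood ratio (NGLR) test of Fan,
Zhang and Zhang (2001) is of the first kind and requires a $p$-dimensional
smoother. Following the approach of Guo, Wang and Zhu (2016), Niu, Guo and Zhu
(2015), hereafter NGZ, smooth along estimated directions only. Their main
result, Theorem~1, gives the null limit of the resulting statistic $T_n$. Their
Theorem~2 does the same for a statistic $\tilde T_n$ that needs no centring.
All our references are to the 2015 preprint; we have not compared its
conditions with those of the journal version.

The proof in NGZ, the only one we know of, expands the least squares estimate,
treats each denominator in a separate lemma, and splits each numerator into
many sums. It then uses results on U-statistics and the limit theorem of de
Jong (1987). Two steps are left incomplete. The passage from the estimated
direction to the true one is attributed to consistency alone, although the
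estimated weights depend on the errors. Also, the absolute values in
$\tilde T_n$ are removed with an error $o_p(n)$, where $o_p(h^{-1/2})$ is
needed for bandwidth $h$.

Our proof starts from one observation. Uniformly over directions near the true
one, the smoother matrix differs from an explicit band matrix by a small
fraction of the size of its entries. This one estimate covers the estimated
direction, the random denominators and the deletion of the diagonal. A moment
inequality then bounds the remainders by Euclidean norms. The parametric fit
takes one line, and the denominators of the statistics need no lemmas. The
leading term is banded, so it is essentially a sum of independent blocks, to
which Lyapunov's theorem applies. We expand no estimator and use no limit
theorem for U-statistics or quadratic forms. Like NGZ, we take as an input that
the preliminary dimension reduction finds the index at the root-$n$ rate.

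One correction is unavoidable. Condition (C5) of NGZ asks for a probability
density as kernel and for $h\propto n^{-1/5}$. With these choices the
normalized $T_n$ tends to $-\infty$ (Proposition~\ref{prop}), so the theorem
cannot be proved as printed. The argument of NGZ in fact takes the smoothing
bias to be $O(h^r)$, for a kernel of order $r$, and needs $nh^{2r+1/2}\to0$,
whereas (C5) prints $nh^{2r+1/2}\to\infty$. We prove the stated limit, with the
same statistic and constants, under a bias condition that is implied by this
premise and is also necessary.

The ingredients have been used before. The reduction to a quadratic form with
kernel $2K-K*K$ is in Fan, Zhang and Zhang (2001). Guerre and Lavergne (2005)
condition on the design and work with matrix norms. Bounds that are uniform over
directions appear in Lavergne and Patilea (2008). Maistre and Patilea (2014)
show that a root-$n$ index estimate is harmless for a statistic whose weights
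have no random denominators. That smoothing bias can distort a null limit is
well known; see H\"ardle and Mammen (1993) and Fan and Jiang (2007). We also use
Bernstein's blocking method, the basic inequality for least squares (van de
Geer, 2000), and a variant of the notation $\prec$ of Erd\H{o}s, Knowles and
Yau (2013).

Section~2 defines the statistics and Section~3 states the results. The
conditions and proofs are in the Appendix. We do not treat power.

\section{Test statistics and preliminary estimates}

Let $(x_i,y_i)$, $i\le n$, be independent copies of $(X,Y)$. The null
hypothesis $H_0$ is that (\ref{model}) holds. Put $B=\beta/\|\beta\|$,
$Z=B^\top X$ and $m(z)=g(\|\beta\|z,\theta)$, so that $y_i=m(z_i)+\eps_i$. We
write $y$, $\mm$ and $\eps$ for the corresponding vectors in $\mathbb R^n$.

\subsection{The model-adaptive NGLR statistic}

For a kernel $K$, with $K_h=K(\cdot/h)/h$, and for $b\in\mathbb R^p$, let
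$W(b)$ be the matrix with entries
\[
W_{ij}(b)=\frac{K_h\{b^\top(x_i-x_j)\}}{\sum_l K_h\{b^\top(x_i-x_l)\}}.
\]
Let $\hat\alpha=(\hat\beta,\hat\theta)$ be a least squares estimate, with
residuals $\hat e_i=y_i-g(\hat\beta^\top x_i,\hat\theta)$, and let $\hat B$ be
an estimated direction. The first statistic is
\begin{equation}
T_n=\frac n2\log\frac{\RSS_0}{\RSS_1},\qquad
\RSS_0=\|\hat e\|^2,\qquad \RSS_1=\|y-W(\hat B)y\|^2 .
\end{equation}
Everything below also applies to the version $n(\RSS_0-\RSS_1)/(2\RSS_1)$.

\subsection{The bias-corrected statistic}

Let $\tW(b)$ be the leave-one-out version of $W(b)$: its diagonal is zero, and
the term $l=i$ is omitted from the denominator. The second statistic is
\begin{equation}
\tilde T_n=\frac n2\,\frac{\RSS_0-\tRSS_1}{\tRSS_1},\qquad
\tRSS_1=\sum_{i=1}^n\big|\hat e_i\,\{y_i-(\tW(\hat B)y)_i\}\big| .
\end{equation}

\subsection{Estimation of the index and its dimension}

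NGZ estimate the number of directions by $\hat q$, and the directions by the OPG
or MAVE method of Xia et al.\ (2002). When $\hat q=1$, their statistics are the
ones above. We allow any estimates, computed from the same data, such that under
$H_0$
\begin{equation}\label{pilot}
P(\hat q=1)\to1,\qquad \hat B-B=O_p(n^{-1/2}),\qquad \hat\alpha=O_p(1).
\end{equation}
The sign of $\hat B$ does not affect the statistics and is chosen to match $B$.

\begin{remark}
The proof in NGZ also uses (\ref{pilot}), and quotes the rate of $\hat B$ from
the literature. Here (\ref{pilot}) is a hypothesis. For sufficient conditions,
see Xia (2006) on $\hat B$ and Wang and Yin (2008) on the BIC choice of
$\hat q$. These estimates may use their own bandwidth. The other rule in NGZ
minimizes $(\hat\lambda_{k+1}+c)/(\hat\lambda_k+c)$ over $k$, where
$\hat\lambda_1\ge\dots\ge\hat\lambda_p\ge0$ are the OPG eigenvalues and
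$c\to0$. It has $P(\hat q=1)\to1$ whenever $1/\hat\lambda_1=O_p(1)$ and
$\hat\lambda_2=o_p(\sqrt c)$. Indeed, the first ratio is then $o_p(\sqrt c)$,
while the others are at least $c/(\hat\lambda_2+c)$, which exceeds $\sqrt c$
with probability tending to one.
\end{remark}

\section{Theoretical results}

\subsection{Limiting null distributions}

Let $f$ be the density of $Z$ and $\Omega$ its support. Put
$\sigma^2(z)=E(\eps_1^2|z_1=z)$ on $\Omega$, $\sigma^2=0$ elsewhere, and
$\tau^2=E\eps_1^2=\int\sigma^2f$. The constants of NGZ are
\[
Q_1=\frac{\{2K(0)-\int K^2\}\int\sigma^2}{2\tau^2},\qquad
V_0=\frac{\int(2K-K*K)^2\int\sigma^4}{2\tau^4},\qquad
V_1=\frac{\int K^2\int\sigma^4}{2\tau^4}.
\]
For $z,s\in\Omega$, define the population weights and the smoothing bias by
\begin{equation}
w(z,s)=\frac{K_h(z-s)}{(K_h*f)(z)},\qquad
\mu_h(z)=\int_\Omega w(z,s)\{m(s)-m(z)\}f(s)\,ds,
\end{equation}
and put $D_n=nE\mu_h^2(Z)$. Throughout, $h\asymp n^{-\gamma}$ with
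$0<\gamma<1/2$.

\begin{theorem}\label{th1}
Assume $H_0$, conditions (A1)--(A5) of the Appendix, and $\gamma<1/3$. Then
\begin{equation}\label{lim1}
\sqrt h\Big(T_n-\frac{Q_1}{h}\Big)\Rightarrow N(0,V_0)
\end{equation}
if and only if $\rho_n:=\sqrt h\,D_n\to0$. More precisely, there are random
variables $G_n\Rightarrow N(0,V_0)$ with
\begin{equation}\label{exp1}
\sqrt h\Big(T_n-\frac{Q_1}{h}\Big)=G_n-\frac{\rho_n}{2\tau^2}+o_p(1+\rho_n).
\end{equation}
\end{theorem}

\begin{theorem}\label{th2}
Assume $H_0$ and conditions (A1)--(A6). If $hD_n=O(n^{-\kappa})$ for some
$\kappa>0$, and in particular if $\rho_n\to0$, then
\begin{equation}\label{lim2}
\sqrt h\,\tilde T_n\Rightarrow N(0,V_1).
\end{equation}
\end{theorem}

Both theorems allow the exponent $\gamma=1/5$ of NGZ, and both allow kernels of
higher order. If $\mu_h=O(h^r)$ and $nh^{2r+1/2}\to0$, as in their argument,
then $\rho_n\to0$. For constant $\sigma^2$, the three constants depend only on
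$K$ and the length of $\Omega$, which is the Wilks phenomenon.

\subsection{The bandwidth condition}

The next result translates the bias conditions into bandwidths. It is not used
in proving the theorems.

\begin{proposition}\label{prop}
Assume $H_0$, (A1)--(A6), $m\in C^2(\Omega)$ and $f\in C^1(\Omega)$.

(i) The limit (\ref{lim1}) holds for $2/7<\gamma<1/3$, and (\ref{lim2}) holds
for $1/4<\gamma<1/2$.

(ii) If $\gamma=1/5$, $K\ge0$ and $m$ is not constant, then
$\sqrt h(T_n-Q_1/h)\to-\infty$ in probability.

(iii) If $\gamma=1/5$, $m'\ne0$ at an endpoint of $\Omega$,
$\inf_\Omega\sigma^2>0$ and $\hat\alpha-\alpha=O_p(n^{-1/2})$, then
$\sqrt h\,\tilde T_n$ is not bounded in probability.
\end{proposition}

The three assumptions in (ii) are part of (C5) and (C7) in NGZ. For a model to
which both (ii) and (iii) apply, take $p=1$ and give $(X,Y)$ the density
$(2+xy)/8$ on $[-1,1]^2$. The linear null hypothesis then holds, with
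$E(Y|X)=X/6$.

\section*{Appendix. Proofs of the theorems}
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}

We use the following conditions.
\begin{itemize}
\item[(A1)] $\|X\|$ and $Y$ have moments of every order, and $\tau^2>0$.
\item[(A2)] $\Omega$ is a compact interval, on which $f$ is Lipschitz and
bounded away from zero. The link $g$ is Lipschitz.
\item[(A3)] $K$ is symmetric and Lipschitz, vanishes outside $[-1,1]$, has
integral one, and satisfies $\int_{-t}^1K>0$ for $0\le t\le1$.
\item[(A4)] $h\asymp n^{-\gamma}$ with $0<\gamma<1/2$.
\item[(A5)] The preliminary estimates satisfy (\ref{pilot}).
\item[(A6)] $(X,Y)$ has a bounded density.
\end{itemize}

\begin{remark}
Conditions (A1)--(A4) and (A6) follow from (C1)--(C5) of NGZ and the compactly
supported kernel of their Section~2.1, when the supports there are read as
intervals. The last requirement in (A3) is automatic if $K\ge0$. It ensures
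that $K_h*f$ is bounded away from zero on $\Omega$ for small $h$, because
$(K_h*f)(z)=f(z)\int_\Omega K_h(z-s)ds+O(h)$.
\end{remark}

The letter $C$ denotes constants that do not depend on $n$. We work with free
parameters $b$ and $\alpha'$ in the deterministic set
\[
\|b-B\|\le n^{-1/2}\log n,\qquad \|\alpha'\|\le n .
\]
Write $\xi\prec\zeta$, or $\xi=O_\prec(\zeta)$, if for every $\eta>0$, with
probability tending to one, $|\xi|\le n^\eta\zeta$ holds \emph{simultaneously}
for all values of the indices and free parameters. Such bounds can be
multiplied and summed over indices. By (A5) they remain true at
$(b,\alpha')=(\hat B,\hat\alpha)$. A quantity that is $\prec$ a negative power
of $n$ is $o_p(1)$. By (A1) and Markov's inequality, $\|x_i\|\prec1$,
$\eps_i\prec1$ and $E(|\eps_i|^k|x_i)\prec1$ for each fixed $k$.

We quote the inequality of Whittle (1960). Let $\xi_i$ be independent and
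centred, let $k\ge2$, and put $\Gamma_k=1+\max_i(E|\xi_i|^{2k})^{1/k}$. For a
fixed vector $v$ and a fixed matrix $M$ with Frobenius norm $\|M\|_F$,
\begin{equation}\label{whittle}
\Big\|\sum_iv_i\xi_i\Big\|_{L^k}\le C_k\Gamma_k\|v\|,\qquad
\Big\|\sum_{i\ne j}M_{ij}\xi_i\xi_j\Big\|_{L^k}\le C_k\Gamma_k\|M\|_F .
\end{equation}
We apply it to the $\eps_i$ given the design $\mathcal X=(x_1,\dots,x_n)$, so
that $\Gamma_k\prec1$. The three lemmas below assume $H_0$ and (A1)--(A4).

\begin{lemma}\label{unif}
Let the vector $v$ and the matrix $M$ be functions of $\mathcal X$, of
$(b,\alpha')$, and possibly of an index in $\{1,\dots,n\}$. Suppose that, with
probability tending to one, all their entries are $n^C$-Lipschitz in
$(b,\alpha')$. Then
\[
v^\top\eps\prec1+\|v\|,\qquad
\sum_{i\ne j}M_{ij}\eps_i\eps_j\prec1+\|M\|_F .
\]
\end{lemma}

\noindent\textit{Proof of Lemma~\ref{unif}.}
Fix $\eta>0$. The parameter set has a net of mesh $n^{-C-3}$ with polynomially
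many points. On the event $\Gamma_k\le n^{\eta/2}$, (\ref{whittle}) and
Markov's inequality show that, at a given net point and index, either bound with
factor $n^\eta$ fails with conditional probability $O(n^{-k\eta/2})$. For large
$k$, a union bound covers all net points and indices. Moving to the nearest net
point changes each entry by at most $n^{-3}$, and hence each side by $o_p(1)$,
uniformly. $\Box$

\medskip
Next we describe the smoother. Put
\[
\delta=\frac1{\sqrt n\,h},\qquad
\chi_{ij}=\frac{1\{|z_i-z_j|\le4h\}}{nh}.
\]
Note that $\delta\asymp n^{\gamma-1/2}$ and $(nh)^{-1/2}\le\delta$. Suppose that
$\phi(z,z',s)$ is deterministic, bounded by $C/h$, and zero for $|s-z|>4h$.
Bernstein's inequality given $z_i,z_j$, with a union bound over $i,j$, gives
\begin{equation}\label{avg}
\frac1n\sum_l\phi(z_i,z_j,z_l)=\int\phi(z_i,z_j,s)f(s)ds+O_\prec(\delta),
\end{equation}
the terms $l\in\{i,j\}$ contributing only $O(1/(nh))$. In particular
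$\sum_j\chi_{ij}\prec1$. The operator norm of a matrix is at most its largest
absolute row or column sum, so
\begin{equation}\label{band}
M_{ij}\prec\chi_{ij}\quad\text{implies}\quad
\|M\|_{\rm op}\prec1\quad\text{and}\quad\|M\|_F\prec h^{-1/2}.
\end{equation}
Define two symmetric kernels on $\Omega^2$ by
\[
\tilde a(z,z')=\frac{w(z,z')+w(z',z)}2,\qquad
a(z,z')=2\tilde a(z,z')-\int_\Omega w(s,z)w(s,z')f(s)ds .
\]

\begin{lemma}\label{smoother}
Let $W=W(b)$, $A=W+W^\top-W^\top W$ and $\nu=W\mm-\mm$. Then
\[
W_{ij}-\frac{w(z_i,z_j)}n\prec\delta\chi_{ij},\qquad
A_{ij}-\frac{a(z_i,z_j)}n\prec\delta\chi_{ij},\qquad
\nu_i-\mu_h(z_i)\prec n^{-1/2}.
\]
The first bound, for $i\neq j$, and the third also hold with $\tW$ in place of
$W$. With probability tending to one, the entries of $W$ and $\tW$ are
$n^C$-Lipschitz in $b$.
\end{lemma}

\noindent\textit{Proof of Lemma~\ref{smoother}.}
We have $b^\top x_i-z_i\prec n^{-1/2}=\delta h$. So, with probability tending to
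one, the numerator $n^{-1}K_h\{b^\top(x_i-x_j)\}$ vanishes unless
$|z_i-z_j|\le2h$. As $K$ is Lipschitz, it equals
$n^{-1}K_h(z_i-z_j)+O_\prec(\delta\chi_{ij})$. By (\ref{avg}), its sum over
$j$, with or without $j=i$, is $(K_h*f)(z_i)+O_\prec(\delta)$, which is bounded
away from zero. This proves the first bound and the Lipschitz property.

Insert the first bound into $\sum_lW_{li}W_{lj}$, and apply (\ref{avg}) with
$\phi=h\,w(s,z)w(s,z')$. The error is $\prec\delta/(nh)$ and is zero if
$|z_i-z_j|>4h$. This is the second bound. Finally, insert the first bound into
$\nu_i=\sum_jW_{ij}\{m(z_j)-m(z_i)\}$, where the differences are $O(h)$. Apply
(\ref{avg}) with $\phi=w(z,s)\{m(s)-m(z)\}/h$. The error is
$\prec\delta h=n^{-1/2}$. $\Box$

\medskip
Both $a$ and $\tilde a$ are $O(1/h)$ and vanish for $|z-z'|>2h$. Suppose that
$z$ is more than $2h$ from the endpoints of $\Omega$. Then $f(s)$ and
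$(K_h*f)(s)$ equal $f(z)+O(h)$ for $|s-z|\le h$. Hence, with $L=2K-K*K$,
\begin{equation}\label{local}
hf(z)a(z,z+ht)=L(t)+O(h),\qquad hf(z)\tilde a(z,z+ht)=K(t)+O(h).
\end{equation}

\begin{lemma}\label{clt}
Let $U(a)=n^{-1}\sum_{i\ne j}a(z_i,z_j)\eps_i\eps_j$. Then
\[
\frac{\sqrt h\,U(a)}{2\tau^2}\Rightarrow N(0,V_0),\qquad
\frac{\sqrt h\,U(\tilde a)}{2\tau^2}\Rightarrow N(0,V_1).
\]
\end{lemma}

\noindent\textit{Proof of Lemma~\ref{clt}.}
We treat $a$; for $\tilde a$, replace $L$ by $K$. Cut $\Omega$ into
$\lceil h^{-1/2}\rceil$ equal cells. Let $a^\circ(z,z')=a(z,z')$ if $z$ and $z'$
share a cell, and $a^\circ(z,z')=0$ otherwise. The two kernels agree unless $z$
is in the set $J$ of points within $2h$ of the end of a cell, and $J$ has length
$O(\sqrt h)$.

Terms of $U(a)$ from different pairs $\{i,j\}$ are uncorrelated. So the variance
of $\sqrt h\,U(a)$ is $1-1/n$ times
\[
2\int_{-2}^2\!\int_\Omega\{ha(z,z+ht)\}^2f(z)f(z+ht)\,
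\sigma^2(z)\sigma^2(z+ht)\,dz\,dt .
\]
Here $\int\sigma^4\le CE\eps_1^4<\infty$. By the Cauchy--Schwarz inequality,
$z\in J$ contributes at most $C(\int_J\sigma^4)^{1/2}\to0$. By (\ref{local})
and the continuity of translation in $L^2$, the rest tends to
$V=2\int L^2\int\sigma^4=4\tau^4V_0$. The same formula holds for $a-a^\circ$
and for $a^\circ$. Thus $\sqrt h\,U(a-a^\circ)=o_p(1)$, and the variance of
$\sqrt h\,U(a^\circ)$ tends to $V$.

Given $\mathcal X$, the variable $\sqrt h\,U(a^\circ)=\sum_lU_l$ is a sum of
independent centred terms, one for each cell. Its conditional variance is
\[
\frac{2h}{n^2}\sum_{i\ne j}a^\circ(z_i,z_j)^2E(\eps_i^2|x_i)E(\eps_j^2|x_j).
\]
This has mean $V+o(1)$. Its variance is $O(1/(nh^2))$, because
$a^\circ=O(1/h)$ and only $O(n^3)$ pairs of summands are dependent. So it tends
to $V$ in probability.

Since $\sum_j\chi_{ij}\prec1$, each cell contains $O_\prec(n\sqrt h)$ sample
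points. The coefficient matrix of $U_l$ therefore has squared Frobenius norm
$\prec h\cdot n\sqrt h/(nh)=\sqrt h$. By (\ref{whittle}),
$\sum_lE(U_l^4|\mathcal X)\prec h^{-1/2}\cdot h=\sqrt h$. Lyapunov's theorem,
applied given $\mathcal X$, completes the proof. $\Box$

\bigskip
\noindent\textit{Proof of Theorem~\ref{th1}.}
For $\alpha'=(\beta',\theta')$ put
$u_i(\alpha')=g(\beta'^\top x_i,\theta')-m(z_i)$, which is
$C(1+\|x_i\|)$-Lipschitz. Lemma~\ref{unif} applies to $u$, and to the sums and
products of $u$, $W$, $\tW$ and $\nu$ used below. We apply it with free
parameters and then evaluate at $(\hat B,\hat\alpha)$.

We have $\hat e=\eps-u$, and least squares gives $\|\eps-u\|^2\le\|\eps\|^2$.
Thus $\|u\|^2\le2u^\top\eps\prec1+\|u\|$, and so
\begin{equation}\label{ls}
\|u\|\prec1,\qquad \RSS_0=\|\eps\|^2+O_\prec(1)=n\tau^2+O_p(\sqrt n).
\end{equation}
Let $\mu$ be the vector with entries $\mu_h(z_i)$. Since $|\mu_h|\le Ch$, the
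sum $\|\mu\|^2$ has mean $D_n\le Cnh^2$ and variance at most $Ch^2D_n$. With
Lemma~\ref{smoother}, this gives
\begin{equation}\label{biasnorm}
\|\mu\|=\sqrt{D_n}+O_p(h),\qquad \|\nu-\mu\|\prec1 .
\end{equation}

Now $y-Wy=(I-W)\eps-\nu$ and $(I-W)^\top(I-W)=I-A$. Hence
\begin{align}
\Delta:=\RSS_0-\RSS_1
&=\eps^\top A\eps+2\nu^\top(I-W)\eps-\|\nu\|^2+O_\prec(1)\nonumber\\
&=\eps^\top A\eps-D_n+O_\prec(1+\sqrt{D_n}),\label{Delta}
\end{align}
by Lemma~\ref{unif}, (\ref{biasnorm}) and $\|W\|_{\rm op}\prec1$. Replace
$A_{ij}$ by $a(z_i,z_j)/n$, using Lemma~\ref{smoother}. Off the diagonal this
costs $O_\prec(1+\delta h^{-1/2})$, by Lemma~\ref{unif} and (\ref{band}). On the
diagonal it costs $O_\prec(\delta\sum_i\chi_{ii})=O_\prec(\delta/h)$. Therefore
\begin{equation}\label{quad}
\eps^\top A\eps=U(a)+\frac1n\sum_ia(z_i,z_i)\eps_i^2+O_\prec(1+\delta/h).
\end{equation}
The average in (\ref{quad}) has standard deviation $O(\delta)$. By
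(\ref{local}), its mean is
\[
\int a(z,z)\sigma^2(z)f(z)dz=\frac{L(0)}h\int\sigma^2+o(h^{-1/2})
=\frac{2\tau^2Q_1}h+o(h^{-1/2}).
\]
Here we used that the integral of $\sigma^2$ over the two end intervals of
length $2h$ is $o(\sqrt h)$, by the Cauchy--Schwarz inequality.

Multiply (\ref{Delta}) by $\sqrt h$. We have
$\sqrt{hD_n}\le h^{1/4}(1+\rho_n)$ and
$\delta/\sqrt h\asymp n^{(3\gamma-1)/2}$. Since $\gamma<1/3$, which is used only
here,
\begin{equation}\label{num}
\sqrt h\Big(\Delta-\frac{2\tau^2Q_1}h\Big)=\sqrt h\,U(a)-\rho_n+o_p(1+\rho_n).
\end{equation}
By the mean value theorem, $T_n=n\Delta/(2R)$ for some $R$ between $\RSS_0$ and
$\RSS_1$. By (\ref{num}), $\Delta=O_p(h^{-1}+nh^2)$, so (\ref{ls}) gives
$R/n=\tau^2+o_p(\sqrt h)$. Now (\ref{num}) and Lemma~\ref{clt} give (\ref{exp1})
with $G_n=\sqrt h\,U(a)/(2\tau^2)$.

If $\rho_n\to0$, then (\ref{lim1}) follows. Otherwise
$\rho_n\to\rho\in(0,\infty]$ along a subsequence, and the limit along it is
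$N(-\rho/(2\tau^2),V_0)$ or $-\infty$. $\Box$

\bigskip
\noindent\textit{Proof of Theorem~\ref{th2}.}
Now let $\nu=\tW\mm-\mm$. The bounds (\ref{ls}) and (\ref{biasnorm}) still
hold. Put $d=\tW\eps+\nu$, so that $y-\tW y=\eps-d$. Since $|t|=t+2(-t)_+$,
\[
\RSS_0-\tRSS_1=(\eps-u)^\top(d-u)-2S,\qquad
S=\sum_i\{(\eps_i-u_i)(d_i-\eps_i)\}_+ .
\]
The vector $v=\nu-\mu-u$ has $\|v\|\prec1$, and
\[
(\eps-u)^\top(d-u)=\eps^\top\tW\eps+\mu^\top(\eps-u)
+(v-\tW^\top u)^\top\eps-u^\top v .
\]
The last two terms are $\prec1$, by Lemma~\ref{unif} and
$\|\tW\|_{\rm op}\prec1$. The first is treated as in (\ref{quad}), but has no
diagonal. Thus
\begin{equation}\label{num2}
\RSS_0-\tRSS_1=U(\tilde a)+\mu^\top(\eps-u)-2S+O_\prec(1+\delta h^{-1/2}).
\end{equation}

It remains to bound $S$. Its $i$th term vanishes unless $\eps_i$ lies between
$u_i$ and $d_i$, and is at most $(d_i-u_i)^2/4\le\max(u_i^2,d_i^2)$. Hence
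\[
S\le\|u\|^2+\sum_id_i^2\,1\{|\eps_i|\le|d_i|\}.
\]
The rows of $\sqrt{nh}\,\tW$ have norm $\prec1$, so Lemmas~\ref{unif}
and~\ref{smoother} give $d_i\prec(nh)^{-1/2}+|\mu_h(z_i)|$. Fix $\eta>0$ and put
$\psi=n^\eta\{(nh)^{-1/2}+|\mu_h|\}$. With probability tending to one, the last
sum is at most
\[
\sum_i\psi^2(z_i)\,1\{|\eps_i|\le\psi(z_i),\ \|x_i\|\le n^\eta\}.
\]
Use (A6), and integrate first over $y_i$ and then over the $p-1$ coordinates of
$x_i$ orthogonal to $B$. The expectation of this sum is at most
$Cn^{1+(p-1)\eta}\int_\Omega\psi^3$. As $\eta$ is arbitrary and
$|\mu_h|\le Ch$,
\begin{equation}\label{S}
0\le S\prec1+n(nh)^{-3/2}+hD_n=1+\delta h^{-1/2}+hD_n .
\end{equation}

Also $\mu^\top(\eps-u)\prec1+\sqrt{D_n}$. So if $hD_n=O(n^{-\kappa})$, the right
side of (\ref{num2}) is $U(\tilde a)+o_p(h^{-1/2})$. Then
$\tRSS_1/n\to\tau^2$ in probability by (\ref{ls}), and Lemma~\ref{clt} gives
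(\ref{lim2}). $\Box$

\bigskip
\noindent\textit{Proof of Proposition~\ref{prop}.}
At distance at least $h$ from the endpoints of $\Omega$, Taylor's formula
gives, uniformly,
\[
\mu_h=h^2\,\frac{(m'f^2)'}{2f^2}\int s^2K(s)ds+o(h^2).
\]
At the left endpoint $z_0$ it gives
\[
\mu_h(z_0+th)=h\,m'(z_0)\frac{\int_{-t}^1sK(s)ds}{\int_{-t}^1K(s)ds}+O(h^2),
\qquad0\le t\le1,
\]
and the right endpoint is symmetric. The last numerator has derivative $-tK(t)$,
so it is not identically zero. Thus $E|\mu_h(Z)|=O(h^2)$ and $D_n=O(nh^3)$, with
$D_n\asymp nh^3$ if $m'\ne0$ at an endpoint. Part (i) follows from the two
theorems.

In (ii), either $m'\ne0$ at an endpoint, or $m'f^2$ vanishes at the endpoints
but not everywhere, so that $(m'f^2)'\not\equiv0$. In both cases
$D_n\ge nh^4/C$. Hence $\rho_n\ge n^{1/10}/C$, and (\ref{exp1}) applies.

In (iii), $\mu^\top\eps$ is a sum of independent centred terms with variance at
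least $D_n/C\asymp n^{2/5}$. Their fourth moments add up to $O(nh^4)=o(D_n^2)$,
so the standardized sum is asymptotically normal. Moreover
$U(\tilde a)=O_p(n^{1/10})$, and $u_i\prec n^{-1/2}$ gives
$\mu^\top u\prec\sqrt n\,h^2\asymp n^{1/10}$. By (\ref{num2}) and (\ref{S}),
\[
\RSS_0-\tRSS_1\le\mu^\top\eps+O_\prec(n^{1/10}),\qquad
\tRSS_1/n=\tau^2+o_p(1).
\]
Hence $\liminf_nP(\sqrt h\,\tilde T_n<-t)\ge1/2$ for every $t>0$. $\Box$

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item de Jong, P. (1987). A central limit theorem for generalized quadratic
forms. \emph{Probab. Theory Related Fields} 75, 261--277.
\item Erd\H{o}s, L., Knowles, A. and Yau, H.-T. (2013). Averaging fluctuations
in resolvents of random band matrices. \emph{Ann. Henri Poincar\'e} 14,
1837--1926.
\item Fan, J. and Jiang, J. (2007). Nonparametric inference with generalized
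likelihood ratio tests. \emph{TEST} 16, 409--444.
\item Fan, J., Zhang, C. and Zhang, J. (2001). Generalized likelihood ratio
statistics and Wilks phenomenon. \emph{Ann. Statist.} 29, 153--193.
\item Guerre, E. and Lavergne, P. (2005). Data-driven rate-optimal
specification testing in regression models. \emph{Ann. Statist.} 33, 840--870.
\item Guo, X., Wang, T. and Zhu, L. (2016). Model checking for parametric
single-index models: a dimension reduction model-adaptive approach.
\emph{J. R. Stat. Soc. B} 78, 1013--1035.
\item H\"ardle, W. and Mammen, E. (1993). Comparing nonparametric versus
parametric regression fits. \emph{Ann. Statist.} 21, 1926--1947.
\item Lavergne, P. and Patilea, V. (2008). Breaking the curse of dimensionality
in nonparametric testing. \emph{J. Econometrics} 143, 103--122.
\item Maistre, S. and Patilea, V. (2014). Nonparametric model checks of
single-index assumptions. arXiv:1410.4934.
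\item Niu, C., Guo, X. and Zhu, L. (2015). Enhancements of nonparametric
generalized likelihood ratio test: Bias-correction and dimension reduction.
arXiv:1507.06090. Journal version in \emph{Scand. J. Statist.} 45 (2018).
\item Stute, W. (1997). Nonparametric model checks for regression.
\emph{Ann. Statist.} 25, 613--641.
\item van de Geer, S. (2000). \emph{Empirical Processes in M-Estimation}.
Cambridge University Press.
\item Wang, Q. and Yin, X. (2008). A nonlinear multi-dimensional variable
selection method for high dimensional data: Sparse MAVE.
\emph{Comput. Statist. Data Anal.} 52, 4512--4520.
\item Whittle, P. (1960). Bounds for the moments of linear and quadratic forms
in independent variables. \emph{Theory Probab. Appl.} 5, 302--305.
\item Xia, Y. (2006). Asymptotic distributions for two estimators of the
single-index model. \emph{Econometric Theory} 22, 1112--1137.
\item Xia, Y., Tong, H., Li, W. K. and Zhu, L. (2002). An adaptive estimation of
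dimension reduction space. \emph{J. R. Stat. Soc. B} 64, 363--410.
\item Zheng, J. X. (1996). A consistent test of functional form via
nonparametric estimation techniques. \emph{J. Econometrics} 75, 263--289.
\end{list}
}

\end{document}
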